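# Monte Carlo Maximum Likelihood with a Near-Optimal Number of Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the normalizing constant of an exponential family is intractable, its likelihood is maximized by simulating from the model. Existing guarantees for this task grow polynomially with the scale or the conditioning of the family. We show that, in every $d$-dimensional family whose log-likelihood varies by at most $B$ over the parameter set, $O(d\log B+d\log(2d)/\varepsilon)$ simulations suffice to maximize the log-likelihood within $\varepsilon$. We also prove that $\Omega(d\log B+d/\varepsilon)$ simulations are necessary, which determines the simulation complexity up to a factor $\log(2d)$ in one term. The method turns the smoothed importance weights and the restarts of sequential counterfactual risk minimization into a cutting-plane scheme that uses one simulation per cut.

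## 1 Introduction

Markov random fields, random graph models and maximum-entropy distributions are exponential families whose likelihood usually cannot be evaluated. Monte Carlo maximum likelihood (Geyer & Thompson, 1992) fits them by simulating at a trial parameter, estimating likelihood ratios by importance sampling, and moving to a better parameter. Since one simulation may require a long run of a Markov chain, the number of simulations is the natural measure of cost.

This procedure is fragile when the trial parameter is far from the optimum, or when the model is close to a phase transition (Hummel et al., 2012). The importance weights then have enormous variance. Stochastic gradient methods avoid the weights, but their guarantees depend polynomially on the size of the parameter set or on the inverse Fisher information. To the best of our knowledge, it has remained open whether such a dependence is necessary in dimension $d>1$, and how many simulations the problem actually requires.

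We answer this question with an idea that Zenati et al. (2023) developed for logged bandit feedback. They smooth an importance weight $w$ into $w/(1+\alpha w)$ and center it, so that the estimation error vanishes as the deployed policy approaches the optimum. They then redeploy and restart with doubling sample sizes. Their fast rates require an error bound relating the weights to the excess risk. For likelihood maximization, an exact identity can play the role of this assumption.

Our analysis has three parts. We first show that the centered, smoothed weight has nonnegative mean under any log-concave distribution of parameters, provided that we simulate at its centroid. Each simulation then acts as a soft cutting plane, whatever the scale of the family. Next, restarts separate the cost of locating the optimum from the cost of refining it. Finally, we give lower bounds for both costs.

## 2 Related Work

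Simulation-based likelihood maximization goes back to the stochastic approximation of Younes (1988) and the importance sampling method of Geyer & Thompson (1992). Hummel et al. (2012) and Okabayashi & Geyer (2012) make it more reliable from distant starting points, without bounding the number of simulations. Finite-sample bounds come from stochastic optimization (Domke, 2015; Atchadé et al., 2017). For parameters of norm at most $R$ and statistics of norm at most $D$, the standard rates are $(RD/\varepsilon)^2$, or $D^2/(\lambda\varepsilon)$ if the Fisher information is at least $\lambda$ everywhere. Second-order online methods (Koolen et al., 2016) and cutting-plane methods with estimated gradients (Feldman et al., 2017) also pay polynomially for the range of the losses. Since $B\le 2RD$, our bound makes this dependence logarithmic and additive, and it does not involve $\lambda$.

Singh & Vishnoi (2014) compute maximum-entropy distributions from counting oracles, at a cost polynomial in the inverse distance of the marginals to the boundary. Straszak & Vishnoi (2019) replace this quantity by the unary facet complexity. For one-parameter families, binary search with a simulator is well established (Štefankovič et al., 2009). Adaptive importance sampling also tunes exponential families sequentially (Ryu & Boyd, 2014; Akyildiz & Míguez, 2021), but it evaluates their densities, which we cannot do.

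The weight $w/(1+\alpha w)$, its centering and the doubling restarts are taken from Zenati et al. (2023). A closely related weight appears in Metelli et al. (2021). Querying the centroid of a multiplicatively updated density is the principle of the center-of-gravity method, of continuous exponential weights (Hazan et al., 2007) and of the density updates of Paes Leme et al. (2022). These methods rely on exact cuts or on concave update factors. Our cuts are random and our factor is not concave, so we need a new form of the inequality of Grünbaum (1960). Our $d\log B$ lower bound adapts the hidden-string construction of Braun et al. (2017) to a sampling oracle.

## 3 Sequential Monte Carlo Maximum Likelihood

**Notations.** We write $|K|$ for the volume of $K\subset\mathbb R^d$, $\mathbb B$ for the Euclidean unit ball and $\|p\|$ for the supremum of a density $p$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

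### 3.1 Background

Consider a model with density proportional to $e^{\theta\cdot t(x)}$ and an observation $x_{\rm obs}$. Let $\nu$ be the image of the base measure under $y=t(x)-t(x_{\rm obs})\in\mathbb R^d$. The negative log-likelihood and the law of $y$ are
$$L(\theta)=\log\int e^{\theta\cdot y}\,\nu(dy),\qquad \pi_\theta(dy)=e^{\theta\cdot y-L(\theta)}\nu(dy).$$
The function $L$ is convex and lower semicontinuous. Importance sampling rests on the identity
$$\mathbb E_{y\sim\pi_{\theta'}}\big[e^{(\theta-\theta')\cdot y}\big]=e^{L(\theta)-L(\theta')}.\tag{1}$$

**Assumption 3.1 (Bounded range).** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $L$ is finite on $\Theta$, and $\sup_\Theta L-\min_\Theta L\le B$ for some $B\ge2$.

This is our only assumption. The statistic may be unbounded, the Fisher information may be singular, and the weights in (1) may have infinite variance.

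### 3.2 Sequential designs

The learner knows $\Theta$ and $B$, and accesses $\nu$ only through simulations. A simulation consists in choosing $\theta\in\Theta$ on the basis of the past and receiving a fresh draw from $\pi_\theta$.

**Definition 3.1 (Excess risk and simulation complexity).** Fix a minimizer $\theta^*$ of $L$ on $\Theta$, and set
$$\Delta(\theta)=L(\theta)-L(\theta^*),\qquad \psi=\min(\Delta,1),\qquad S_\eta=\{\theta\in\Theta:\Delta(\theta)\le\eta\}.$$
Let $n^*(d,B,\varepsilon)$ be the least $n$ with the following property. For every $\Theta$, some algorithm uses at most $n$ simulations and returns a point of $S_\varepsilon$ with probability at least $3/4$, for every $\nu$ satisfying Assumption 3.1.

**Example 3.1 (A phase transition).** Let $y\in\{-1,1\}$, $\Theta=[0,B]$ and $L(\theta)=\log\cosh(\theta-u)$ with $u\in\Theta$ unknown. A simulation at $0$ returns $+1$ with probability at most $e^{-2u}$. Distinguishing $u=B/2$ from $u=B$ therefore takes $\gtrsim e^B$ simulations at $0$. Bisection suggests that a sequential design should pay only $\log B$.

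## 4 Scale-Free Convergence Guarantees

This section analyzes a single rollout, in which a density over parameters is updated after every simulation.

### 4.1 Implicit exploration as a soft cut

Fix $\alpha=1/100$ and $\kappa=10^{-6}$. For a log-weight $z$, define
$$h(z)=(1+\alpha)^2\Big(\frac{e^z}{1+\alpha e^z}-\frac1{1+\alpha}\Big),\qquad \varphi(z)=1-\frac{\alpha}{1+\alpha}h(z)=\frac{1+\alpha}{1+\alpha e^z}.$$
The function $h$ is the implicit exploration weight, centered and scaled so that $h(0)=0$ and $h'(0)=1$. The function $\varphi$ will be our update factor. It is log-concave, and its reciprocal is affine in $e^z$, so that (1) applies to it. Its third useful property is the following.

**Proposition 4.1 (Mean of the centered weight).** *Let $Z$ be a real log-concave random variable with mean $\mu$ and standard deviation $\sigma>0$, where $|\mu|\le\kappa\sigma$. Then $\mathbb P(Z>0)\ge1/3$, $\mathbb P(Z<0)\ge1/3$, and*
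$$\mathbb E\,h(Z)\ge(\mu+\mu^2)\,\mathbf 1\{\sigma\le1\}.$$

The proof is in Appendix A.2. For centered $Z$, the proposition gives $\mathbb E\varphi(Z)\le1$ at every scale $\sigma$.

### 4.2 Learning strategy

For a log-concave density $p$ with mean $c$ and covariance $\Sigma$, define the ellipsoid $E(p)=c+\kappa\Sigma^{1/2}\mathbb B$. By Proposition 4.1, every open halfspace whose boundary meets $E(p)$ has mass at least $1/3$. By separation,
$$E(p)\text{ is contained in every closed convex set of mass greater than }2/3.\tag{2}$$
In particular, all the queries below belong to $\Theta$.

> **Algorithm 1: Rollout$(p_0,n)$**
>
> For $s=0,\dots,n-1$:
> 1. Draw $\theta_s$ uniformly from $E(p_s)$ and simulate $y_s\sim\pi_{\theta_s}$.
> 2. Set $p_{s+1}(\theta)\propto p_s(\theta)\,\varphi\big((\theta-\theta_s)\cdot y_s\big)$.
>
> Draw $\tau$ uniformly from $\{0,\dots,n-1\}$ and return $(\theta_\tau,p_\tau)$.

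All the densities $p_s$ are log-concave. When $y_s$ is large, the update essentially removes a halfspace. When $y_s$ is small, it resembles a stochastic Newton step. The randomization over $E(p_s)$ will let us compare the spread of $p_s$ with the volume of a sublevel set.

### 4.3 Excess risk upper bound

For a possibly random density $p$ on $\Theta$ and for $\eta>0$, we measure how poorly $p$ covers the good parameters by
$$H_\eta(p)=\sup_{\theta\in S_\eta}\mathbb E\big[-\log\big(|S_\eta|\,p(\theta)\big)\big].$$

**Proposition 4.2 (Excess risk of a rollout).** *Let Assumption 3.1 hold, and let $p_0$ be a possibly random log-concave density on $\Theta$, bounded by a deterministic constant. For every $\eta>0$, Algorithm 1 satisfies*
$$\mathbb E\,\psi(\theta_\tau)\le200\,\frac{H_\eta(p_0)+n\eta}{n},\qquad H_\eta(p_\tau)\le H_\eta(p_0)+n\eta.$$
*In particular, if $p_0$ is uniform on $\Theta$, then*
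$$\sum_{s<n}\mathbb E\,\psi(\theta_s)\le200\,d\,\big(1+\log(1+Bn/d)\big).$$

The proof is in Appendix A.3. One rollout thus reaches accuracy $\varepsilon$ with $O(d\log(B/\varepsilon)/\varepsilon)$ simulations. The next section separates $\log B$ from $1/\varepsilon$ and removes the factor $\log(1/\varepsilon)$.

## 5 Restart Analysis

A preliminary rollout shrinks the parameter set. We then perform rollouts of doubling length, each started from the square root of the density returned by the previous one.

> **Algorithm 2: Restarted soft cuts**
>
> Set $N=\lceil4\cdot10^4\,d\log(10^4B)\rceil$, $U=d\log(4\sqrt{2d}/\kappa)$ and $V=U+1+d\log N$.
>
> Set $n_m=2^m\lceil1600V\rceil$. Let $M\ge 0$ be the least integer with $(3/4)^MV\le U$ and $n_M\ge14000\,U/\varepsilon$.
>
> 1. Let $p$ be the density returned by Rollout$(\mathrm{Unif}(\Theta),N)$.
> 2. Set $K=\{\theta\in\Theta:p(\theta)\ge e^{-N}\|p\|\}$ and $q_0=\mathrm{Unif}(K)$.
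> 3. For $m=0,\dots,M$, let $(\hat\theta_m,\hat p_m)=$ Rollout$(q_m,n_m)$ and $q_{m+1}\propto\sqrt{\hat p_m}$.
> 4. Return $\hat\theta_M$.

The next two propositions form our main result.

**Proposition 5.1 (Upper bound).** *Under Assumption 3.1, for every $\varepsilon\in(0,1]$, Algorithm 2 returns a point of $S_\varepsilon$ with probability at least $4/5$. It uses $O(d\log B+d\log(2d)/\varepsilon)$ simulations, and so*
$$n^*(d,B,\varepsilon)\lesssim d\log B+\frac{d\log(2d)}{\varepsilon}.$$

**Proposition 5.2 (Lower bound).** *For all $d\ge1$, $\varepsilon\in(0,1]$ and $B\ge\max(d,2500)$,*
$$n^*(d,B,\varepsilon)\gtrsim d\log B+\frac d\varepsilon.$$

They are proved in Appendices A.4 and B.

**Discussion.** The bounds agree up to a constant in any fixed dimension, and in all dimensions when $\varepsilon\ge\log(2d)/\log B$. Confidence $1-\delta$ costs an additional factor $O(\log^3(1/\delta))$, as shown in Appendix A.5. Exact simulation is not essential. If each of the $n$ draws has total variation error at most $1/(20n)$, a coupling shows that the success probability is still at least $3/4$.

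As an application, let $\mathcal F\subset\{0,1\}^d$, and let $\bar x$ be a vector of marginals with $\bar x+r\mathbb B\subset\operatorname{conv}\mathcal F$. Take for $\nu$ the counting measure on $\mathcal F-\bar x$. Since $L(\theta)\ge r|\theta|$ and $L(0)<d$, the global minimizer lies inside $\Theta=(d/r)\mathbb B$, and $B=2d^{3/2}/r$ is admissible. Here $\pi_{\theta^*}$ corresponds to the maximum-entropy distribution with marginals $\bar x$, and $\Delta(\theta)=\mathrm{KL}(\pi_{\theta^*}\|\pi_\theta)$. This distribution can therefore be approximated within KL divergence $\varepsilon$ from
$$O\big(d\log(2d/r)+d\log(2d)/\varepsilon\big)$$
samples, a number logarithmic in $1/r$ for every $\mathcal F$.

## 6 Discussions

We have shown that phase transitions and poor conditioning increase the number of simulations needed to fit an exponential family only through the additive term $d\log B$. We do not know whether the factor $\log(2d)$ in the other term is necessary.

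Our results count simulations, and say nothing about the mixing time of a chain that produces them. The algorithm also uses exact moments and maxima of explicit log-concave functions. These require no access to the simulator and admit randomized polynomial-time approximations, but we have not analyzed the effect of the approximation errors. The constants are not optimized, and we report no experiments.

# Appendix

Appendix A contains the proofs of the upper bounds, and Appendix B those of the lower bounds.

## A Analysis details

### A.1 Preliminary facts

We use the following classical properties (see Lovász & Vempala, 2007, Section 5). Linear images of log-concave random vectors are log-concave. A real log-concave variable $Z$ with standard deviation $\sigma>0$ has a log-concave survival function and a density bounded by $1/\sigma$, and it satisfies $\mathbb P(Z\ge\mathbb EZ)\ge1/e$.

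We also need three volume estimates. For $\lambda\ge1$, convexity gives $\theta^*+(S_{\lambda\eta}-\theta^*)/\lambda\subset S_\eta$, so
$$|S_{\lambda\eta}|\le\lambda^d|S_\eta|.\tag{3}$$
For a log-concave density $p$, integrating $p((\theta+\theta')/2)\ge\sqrt{p(\theta)p(\theta')}$ in $\theta$ and taking the supremum over $\theta'$ gives
$$\int\sqrt p\le2^d\|p\|^{-1/2}.\tag{4}$$
By Markov's inequality, the ellipsoid $c+\sqrt{2d}\,\Sigma^{1/2}\mathbb B$ has mass at least $1/2$. Hence
$$\|p\|\,|E(p)|\ge\tfrac12\big(\kappa/\sqrt{2d}\big)^d\ge2e^{-U}.\tag{5}$$

### A.2 Proof of Proposition 4.1

The interval between $0$ and $\mu$ has probability at most $\kappa$. Thus $\mathbb P(Z>0)$ and $\mathbb P(Z<0)$ are both at least $1/e-\kappa\ge1/3$. Let $m_\pm=\mathbb EZ_\pm$ be the means of the positive and negative parts, so that $\mu=m_+-m_-$. The density bound gives
$$m_\pm\ge\int_0^{\sigma/3}\Big(\frac13-\frac x\sigma\Big)dx=\frac\sigma{18}.$$
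Since $h(0)=0$, we have $h(Z)=h(Z_+)+h(-Z_-)$.

**Step: Lower bounding the positive part.** Let $b=2\log(1/\alpha)\ge9$. The derivative $h'(z)=(1+\alpha)^2e^z/(1+\alpha e^z)^2$ is positive everywhere and is at least $1$ on $[0,b]$. With $T(x)=\mathbb P(Z>x)$, it follows that
$$\mathbb Eh(Z_+)\ge I:=\int_0^bT(x)\,dx.$$
Log-concavity gives $T(b+x)\le T(b)T(x)/T(0)$ for $x\ge0$, and monotonicity gives $T(b)\le I/b$. Therefore
$$m_+\le I+\frac{I\,m_+}{b\,T(0)}\le I\Big(1+\frac{m_+}3\Big),$$
and $\mathbb Eh(Z_+)\ge m_+/(1+m_+/3)$.

**Step: Lower bounding the negative part.** The function $h$ is convex on $(-\infty,0]$, so $\mathbb Eh(-Z_-)\ge h(-m_-)$. For $x>0$,
$$\frac{1}{-h(-x)}=\frac1{1+\alpha}+\frac1{e^x-1}\ge\frac1{1+\alpha}+\frac1x-\frac12\ge\frac1x+0.49.$$
Hence $\mathbb Eh(-Z_-)\ge-m_-/(1+0.49\,m_-)$.

**Step: Conclusion.** Let $\rho=(1+m_+/3)^{-1}(1+m_-/3)^{-1}$. We sum the two bounds, then add and subtract $m_-/(1+m_-/3)$:
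$$\mathbb Eh(Z)\ge\rho\mu+\frac{(0.49-1/3)\,m_-^2}{(1+m_-/3)(1+0.49m_-)}\ge\rho\mu+\frac17\Big(\frac{m_-}{1+m_-}\Big)^2\ge\rho\mu+\frac{\min(\sigma^2,1)}{2527}.$$
If $\sigma\le1$, then $0\le1-\rho\le\mathbb E|Z|/3\le\sigma$. The right side is thus at least $\mu+(1/2527-\kappa)\sigma^2\ge\mu+\mu^2$. If $\sigma>1$, then $\rho\le3/m_+\le54/\sigma$, and the right side is at least $1/2527-54\kappa>0$. ∎

### A.3 Proof of Proposition 4.2

Let $a=\alpha/(1+\alpha)=1/101$, and let $\mathbb E_s$ denote expectation given the history before $\theta_s$ is drawn. The normalizer of the update is
$$\Gamma_s=\int p_s(\theta)\,\varphi\big((\theta-\theta_s)\cdot y_s\big)\,d\theta.$$
By Proposition 4.1, $\Gamma_s\in[1/3,1+\alpha]$. Each $p_s$ is therefore bounded by a deterministic constant, and the expectations below are well defined.

**Step: Controlling the update factor.** Fix $\theta\in\Theta$. Given the history and $\theta_s$, Jensen's inequality and (1) bound the mean of $-\log\varphi((\theta-\theta_s)\cdot y_s)$ by
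$$\log\frac{1+\alpha e^{\Delta(\theta)-\Delta(\theta_s)}}{1+\alpha}\le\Delta(\theta)+\log\big(1-a(1-e^{-\Delta(\theta_s)})\big)\le\Delta(\theta)-a(1-e^{-1})\psi(\theta_s).\tag{6}$$

**Step: Controlling the normalizer.** Let $c$ and $\Sigma$ be the mean and covariance of $p_s$. Write $\theta_s=c+\xi$ and $A=\{y:y^\top\Sigma y\le1\}$. For fixed $y\neq0$ and $\theta\sim p_s$, the variable $Z=(\theta-\theta_s)\cdot y$ is log-concave, with $\mu=-\xi\cdot y$, $\sigma^2=y^\top\Sigma y$ and $|\mu|\le\kappa\sigma$. Proposition 4.1 gives
$$\log\Gamma_s\le\Gamma_s-1\le a\big(\xi\cdot y_s-(\xi\cdot y_s)^2\big)\mathbf 1_A(y_s).\tag{7}$$
This also holds when $y_s=0$.

The law of $\xi$ is symmetric, so we may average over $\xi$ and $-\xi$. Put $\pi_\pm=\pi_{c\pm\xi}$, $x=\xi\cdot y$ and $\ell=L(c+\xi)-L(c-\xi)$. Since $d\pi_+/d\pi_-=e^{2x-\ell}$,
$$d\pi_+-d\pi_-=\tanh(x-\ell/2)\,(d\pi_++d\pi_-).$$
The averaged expectation of the right side of (7) is therefore
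$$\frac a2\int_A\big(x\tanh(x-\ell/2)-x^2\big)\,d(\pi_++\pi_-).$$
We have $|\tanh(x-\ell/2)|\le|x|+\min(|\ell|,1)$, and $|x|\le\kappa$ on $A$. This expression is thus at most
$$a\kappa\min(|\ell|,1)\le a\kappa\big(\psi(c+\xi)+\psi(c-\xi)\big).$$
Consequently $\mathbb E_s\log\Gamma_s\le2a\kappa\,\mathbb E_s\psi(\theta_s)$.

**Step: Conclusion.** We combine this with (6) and use $a(1-e^{-1}-2\kappa)\ge1/200$. For every $\theta\in\Theta$,
$$\mathbb E[-\log p_{s+1}(\theta)]\le\mathbb E[-\log p_s(\theta)]+\Delta(\theta)-\frac{\mathbb E\psi(\theta_s)}{200}.$$
Summing, for all $j\le n$,
$$H_\eta(p_j)\le H_\eta(p_0)+j\eta-\frac1{200}\sum_{s<j}\mathbb E\psi(\theta_s).\tag{8}$$
By Jensen's inequality, the average of $-\log(|S_\eta|p_n)$ over $S_\eta$ is at least $-\log\int_{S_\eta}p_n\ge0$. Hence $H_\eta(p_n)\ge0$, and (8) with $j=n$ gives the first claim. The second follows from (8) and $H_\eta(p_\tau)\le\frac1n\sum_{j<n}H_\eta(p_j)$.

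If $p_0$ is uniform, then $\Theta=S_B$ and (3) give $H_\eta(p_0)\le d\log\max(1,B/\eta)$. Choosing $\eta=d/n$ proves the last claim. ∎

### A.4 Proof of Proposition 5.1

Let $\bar\psi(p)$ be the average of $\psi$ over $E(p)$. In any rollout, $\mathbb E\bar\psi(p_\tau)=\mathbb E\psi(\theta_\tau)$. By Markov's inequality,
$$\bar\psi(p)<\tfrac12\quad\Longrightarrow\quad|E(p)\cap S_{2\bar\psi(p)}|\ge\tfrac12|E(p)|.\tag{9}$$

**Step: Localization.** We show that, with probability at least $0.9$,
$$\theta^*\in K\qquad\text{and}\qquad|K|\le e^V|K\cap S_1|.\tag{10}$$
Let $p$ be the output of the preliminary rollout. Proposition 4.2 with $\eta=10^{-4}$ gives $\mathbb E\bar\psi(p)\le0.025$. Hence $\bar\psi(p)<1/2$ with probability at least $0.95$.

On $\Theta$, the density $p$ is proportional to
$$G(\theta)=\prod_{s<\tau}\varphi\big((\theta-\theta_s)\cdot y_s\big)\le(1+\alpha)^N.$$
By (1), each factor of $1/G(\theta^*)$ has conditional mean at most $1$, so $\mathbb E[1/G(\theta^*)]\le1$. With probability at least $0.95$ we therefore have $G(\theta^*)\ge1/20\ge e^{-N}\sup_\Theta G$, which implies $\theta^*\in K$.

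Suppose that both events occur. The set $K$ is compact and convex. By log-concavity, $p\ge\|p\|/e$ on the image of $K$ under the homothety of ratio $1/N$ centered at a mode of $p$. Thus $|K|\le eN^d/\|p\|$. By (4), the mass outside $K$ is at most
$$e^{-N/2}\|p\|^{1/2}\int\sqrt p\le2^de^{-N/2}<\tfrac13,$$
so $E(p)\subset K$ by (2). Now (9) and (5) give $|K\cap S_1|\ge e^{-U}/\|p\|$, which proves (10).

From here on we condition on a preliminary rollout satisfying (10), and we replace $\Theta$ by $K$. This leaves $\Delta$ unchanged, and we now have $|\Theta|\le e^V|S_1|$.

**Step: Bounding the spread of a density.** We claim that every log-concave density $p$ on $\Theta$ satisfies
$$-\log\big(\|p\|\,|S_\eta|\big)\le U+d\log\Big(1+\frac{2\bar\psi(p)}\eta\Big)+2V\bar\psi(p).\tag{11}$$
If $\bar\psi(p)<1/2$, then (3) and (9) give $|S_\eta|\ge\frac12(1+2\bar\psi(p)/\eta)^{-d}|E(p)|$, and the claim follows from (5). Otherwise, we use $\|p\|\ge1/|\Theta|$ and (3) to bound the left side by $V+d\log(1+1/\eta)$. This suffices because $2\bar\psi(p)\ge1$.

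**Step: A recurrence over restarts.** Set
$$\eta_m=d/n_m,\qquad Y_m=H_{\eta_m}(q_m)+d,\qquad e_m=\mathbb E\psi(\hat\theta_m).$$
Taking a square root and normalizing does not increase the supremum of a density. Proposition 4.2 thus applies to every $q_m$ and gives
$$e_m\le200\,Y_m/n_m,\qquad H_{\eta_m}(\hat p_m)\le Y_m.\tag{12}$$
By (4), $q_{m+1}\ge2^{-d}\sqrt{\hat p_m\|\hat p_m\|}$. Therefore
$$H_{\eta_m}(q_{m+1})\le\tfrac12H_{\eta_m}(\hat p_m)+\tfrac12\mathbb E\big[-\log(\|\hat p_m\|\,|S_{\eta_m}|)\big]+d\log2.$$
By (3), halving $\eta$ increases $H_\eta$ by at most $d\log2$. Using (11), (12) and Jensen's inequality, we obtain
$$Y_{m+1}\le\frac{Y_m}2+\frac U2+\frac d2\log\Big(1+\frac{400\,Y_m}d\Big)+Ve_m+2d\log2+d.$$
We have $Ve_m\le Y_m/8$ because $n_m\ge1600V$. Moreover $\log(1+400x)\le x/4+\log1600$ for $x\ge0$, and $U\ge15d$. It follows that
$$Y_{m+1}\le\tfrac34Y_m+\tfrac12U+7d\le\tfrac34Y_m+U.$$

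**Step: Solving the recurrence.** By (3) and $V\ge U\ge15d$, we have $Y_0\le V+d\log(n_0/d)+d\le3V$. Hence
$$Y_M\le3(3/4)^MV+4U\le7U,$$
and (12) gives $e_M\le1400\,U/n_M\le\varepsilon/10$. Since $\varepsilon\le1$, Markov's inequality yields $\mathbb P(\Delta(\hat\theta_M)>\varepsilon)\le0.1$. Together with (10), the total failure probability is at most $0.2$.

**Step: Counting the simulations.** The algorithm uses at most $N+2n_M$ simulations. By minimality of $M$, either $M=0$, or $2^{M-1}\le(V/U)^3$, or $n_{M-1}<14000\,U/\varepsilon$. In every case $n_M\lesssim V^4/U^3+U/\varepsilon$. Since $V\lesssim U+d\log(2+\log B)$ and $U\ge d$,
$$V^4/U^3\lesssim U+d\log^4(2+\log B)\lesssim U+d\log B.$$
The result follows from $N\lesssim d\log B$ and $U\lesssim d\log(2d)$. ∎

### A.5 Raising the confidence

Let $\delta\in(0,1/2)$, and run Algorithm 2 independently $k=\lceil\log_5(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the outputs lies in $S_\varepsilon$.

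Take the first output as the incumbent. For each further output, replace the incumbent by an $(\varepsilon/k)$-minimizer of $L$ on the segment joining the two points. This is a one-dimensional instance with range at most $B$, and its sublevel sets are intervals. By Hoeffding's inequality, the median of $O(\log(k/\delta))$ runs of Algorithm 2 solves it with failure probability at most $\delta/(2k)$.

The final incumbent lies in $S_{2\varepsilon}$ with probability at least $1-\delta$. The searches on segments use $O\big(k\log(k/\delta)(\log B+k/\varepsilon)\big)$ simulations in total.

## B Lower bounds

We prove the two terms of Proposition 5.2 separately.

### B.1 The term $d/\varepsilon$

Let $r^2=16\varepsilon/d$ and $\Theta=[-r,r]^d$. Draw $u$ uniformly from $\{-r,r\}^d$ and take $\nu=\mathcal N(-u,I)$. Then $\Delta(\theta)=|\theta-u|^2/2\le32\le B$ on $\Theta$. For any query $\theta$, the vector $\theta-y$ has law $\mathcal N(u,I)$. Thus $n$ simulations are equivalent to $n$ independent observations from this law.

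Suppose that $n\le d/(1024\varepsilon)$. Any estimate of the sign of $u_i$ is wrong with probability at least $\Phi(-r\sqrt n)\ge\Phi(-1/8)>0.45$, where $\Phi$ is the standard normal distribution function. On the other hand, a point of $S_\varepsilon$ has at most $d/8$ wrong signs. Success with probability $3/4$ would make the expected fraction of wrong signs at most $1/8+1/4<0.45$, a contradiction.

### B.2 The term $d\log B$

**Step: Construction.** Let $\Theta=[-1,1]^d$, $J=\lfloor\log_{50}\sqrt B\rfloor\ge1$ and $\Lambda=4\log(2dJ^2)$. Draw independent uniform signs $s_{ij}$ for $1\le i\le d$ and $1\le j\le J$. Define
$$r_j=4^{-j},\qquad g_j=\Lambda\,4^J6^{J-j},\qquad c_{ij}=\sum_{k<j}s_{ik}r_k,$$
$$f_{ij}(\theta)=g_j\big(r_j/2-s_{ij}(\theta_i-c_{ij})\big).$$
Note that $g_jr_j\ge\Lambda$. Let $\nu$ put mass $e^{f_{ij}(0)}$ at the gradient of the affine function $f_{ij}$, for each pair $(i,j)$. Then $L=\log\sum_{i,j}e^{f_{ij}}$. A simulation at $\theta$ selects $(i,j)$ with probability proportional to $e^{f_{ij}(\theta)}$ and reveals $(i,j,s_{ij})$.

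The function $L$ is $g_1$-Lipschitz for the supremum norm. Its range is thus at most $2g_1=\Lambda24^J/3\le\sqrt d\,50^J\le B$.

**Step: A good parameter determines all the signs.** At the point with coordinates $\theta_i=c_{i,J+1}$, we have $s_{ij}(\theta_i-c_{ij})\ge2r_j/3$, so every $f_{ij}$ is negative. Hence $\min_\Theta L\le\log(dJ)$.

Every $\theta\in S_1$ therefore satisfies $f_{ij}(\theta)\le1+\log(dJ)<\Lambda/2$. This forces $s_{ij}(\theta_i-c_{ij})>0$ for all $i,j$, so the signs can be recovered from $\theta$ by induction on $j$.

**Step: A simulation reads few signs.** We implement the simulator so that it reads each string $(s_{ij})_j$ in order, and only when needed. Fix a query $\theta$. For a coordinate $i$ whose first unread level is $k$, set
$$b_i=g_k\big(r_k/2+|\theta_i-c_{ik}|\big)\ge\Lambda/2.$$
This quantity depends only on signs already read. We have $f_{ik}(\theta)\le b_i$, with equality for at least one value of $s_{ik}$. For $j>k$,
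$$f_{ij}(\theta)\le\frac{g_k}6\Big(\frac{r_k}8+\frac{4r_k}3+|\theta_i-c_{ik}|\Big)\le\frac{b_i}2.$$
Define $\bar f_{ij}$ to be $f_{ij}(\theta)$ at levels already read, $b_i$ at the first unread level, and $b_i/2$ at deeper levels.

Propose $(i,j)$ with probability proportional to $e^{\bar f_{ij}}$, read string $i$ up to level $j$, and accept with probability $e^{f_{ij}(\theta)-\bar f_{ij}}$. After a rejection, recompute the bounds and repeat. In each trial, given all the signs, the probability of accepting $(i,j)$ is proportional to $e^{f_{ij}(\theta)}$, so the simulation is exact. Given the history, the unread signs remain independent and uniform.

A trial proposes a level deeper than the first unread one with probability at most $Je^{-\Lambda/4}\le1/(2J)$. Given the history, it therefore reads at most $3/2$ new signs on average, and it accepts with probability at least $1/4$. Each simulation thus reads at most $6$ new signs in expectation.

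**Step: Conclusion.** If $n\le dJ/30$, then all $dJ$ signs are read with probability at most $1/5$. When some sign remains unread, the output determines all the signs correctly with conditional probability at most $1/2$. The probability of returning a point of $S_\varepsilon\subset S_1$ is therefore at most $3/5$ on average over the signs, and hence for some fixed choice of them. This proves $n^*(d,B,\varepsilon)>dJ/30\gtrsim d\log B$. ∎
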